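\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cU}{\mathcal U}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\e}{\mathrm e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\setlist[enumerate]{label=\textup{(\roman*)}}

\title[A short proof for a mean-field game of optimal investment]
{A Short Proof of Existence and Uniqueness\\ for a Mean-field Game of Optimal Investment}
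\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the existence and uniqueness theorem of Calvia, Federico, Ferrari and
Gozzi for a mean-field game of optimal investment. In this game, capacity depreciates at rate
$\delta>0$, investment has a quadratic cost, profits are discounted at rate $\rho>0$, and the price
is $q^{-\beta}$, where $q$ is the average capacity and $\beta>0$. One argument covers finite and
infinite horizons. Existence comes from the intermediate value theorem, applied to the initial
investment rate. Uniqueness and, for the infinite horizon, monotone convergence to the steady state
come from a single comparison lemma. For all values of the parameters there is exactly one
equilibrium with finite expected profit. It is the only equilibrium when the horizon is finite or
$\beta<1+\rho/\delta$, which are the cases covered by the original theorem.
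\end{abstract}

\maketitle

\noindent\textbf{Keywords:} mean-field games; optimal investment; forward-backward ODEs; shooting method.

\smallskip
\noindent\textbf{AMS 2020:} 49N80; 91A16; 34B15; 34B40; 91B38.

\section{Introduction}

This paper gives an elementary proof of the main result of Calvia, Federico, Ferrari and
Gozzi~\cite{CFFG} on a mean-field model of Cournot competition. A representative firm owns a
production capacity that depreciates at rate $\delta$ and is hit by multiplicative noise. The firm
adds to it by irreversible investment, at a quadratic cost. It sells its output at the price
$q^{-\beta}$, where $q$ is the average capacity in the economy, and it discounts profits at rate
$\rho$ up to a horizon $T$. In equilibrium, $q$ is the mean of the optimally controlled capacity.
It is shown in~\cite{CFFG} that an equilibrium exists, and is unique in a suitable class, if
$T<+\infty$, or if $T=+\infty$ and $\beta<1+\rho/\delta$. In the second case the average capacity
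converges monotonically to an explicit stationary level.

The proof in~\cite{CFFG} reduces the game to a nonlinear integral equation, which is then studied
by five separate arguments. For $T<+\infty$, existence uses the theorems of Arzel\`a--Ascoli and
Schauder, and uniqueness uses time reversal and Gronwall's lemma. For $T=+\infty$, existence is
obtained as a limit of finite horizon solutions, through the Fr\'echet--Kolmogorov theorem and a
weighted Sobolev space. Uniqueness is obtained by differentiating a second-order equation with
respect to the initial slope, and convergence by a sign analysis of the first three derivatives of
the solution.

We keep the reduction and replace these five arguments by two observations, each valid for every
$T\in(0,+\infty]$. The first is that, of two equilibria started from different levels, the one with
more capacity never invests more. Otherwise the gap in investment would grow too fast for the
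terminal condition to hold. So the gap in capacity decays at least as fast as capacity depreciates.
This gives uniqueness and, when one of the two equilibria is stationary, monotone convergence. The
second observation is that, once the price is capped, the initial investment rate is a fixed point
of a continuous map from a compact \emph{interval} to itself. This gives existence, because the cap
turns out to be inactive: by irreversibility if $T<+\infty$, and by the first observation if
$T=+\infty$. No compactness in a function space and no passage to the limit in $T$ are needed.

The argument proves slightly more than the original statement. For all $\beta,\delta,\rho>0$ and
all $T\in(0,+\infty]$, there is exactly one equilibrium with finite expected profit. If $T<+\infty$
or $\beta<1+\rho/\delta$, there is no other equilibrium. In the remaining case there is also a
degenerate one, with infinite profit. We obtain exponential rates for the convergence to the steady
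state (when $T=+\infty$) and for the limit $T\to+\infty$.

The tools are classical, and we now indicate their origin. Mean-field games go back to Lasry and
Lions~\cite{LL} and to Huang, Malham\'e and Caines~\cite{HMC}. Our first observation is a scalar
relative of the monotonicity argument for uniqueness in~\cite{LL}. It rests on a special case of
Kamke's comparison theorem for cooperative systems~\cite{Kamke}, which we prove directly. The study
of monotone solutions of second-order equations on a half-line through their initial slope goes
back to Kneser~\cite{Kneser}; see also Hartman and Wintner~\cite{HW}. In~\cite{CFFG} itself,
monotone dependence on the initial slope underlies uniqueness for $T=+\infty$, and shooting is used
for the numerical experiments.

The work closest to ours in method is that of Hubert, Lolas and Sircar~\cite{HLS}. They consider a
related model of capacity expansion, with a finite horizon and a Lipschitz decreasing price. They
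solve its forward-backward system by shooting on the initial value of the backward variable, and
deduce uniqueness from a comparison principle. For $T<+\infty$ our argument is of the same kind,
with a cap added to handle the singular price. The additional points here are the fixed point form
of the shooting condition, which remains meaningful for $T=+\infty$, and the use of one contraction
estimate for uniqueness, for removing the cap, and for the long-run behaviour. A different route,
which we do not take, is to maximize total surplus as in Lucas and Prescott~\cite{LP}; see
Graber~\cite{Graber} for the corresponding theory of potential mean-field games.

Section~\ref{sec:model} describes the game and Section~\ref{sec:opt} solves the problem of a single
firm. Both follow~\cite{CFFG}, and they include proofs so that no result of that paper is assumed.
Section~\ref{sec:eq} contains the new proof, and Section~\ref{sec:det} transfers it to the
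deterministic game.

\subsection{Notation}
We fix $\beta,\delta,\rho>0$ and $T\in(0,+\infty]$, and read $[0,T]$ as $[0,+\infty)$ when
$T=+\infty$. Time appears as a subscript, and a prime denotes the time derivative. We set
\[
\kappa\coloneqq\rho+\delta,\qquad
y_\infty\coloneqq(\delta\kappa)^{-1/(1+\beta)},\qquad
p(y)\coloneqq y^{-\beta}\quad(y>0).
\]
Thus $y_\infty$ is the only positive root of $\delta\kappa y=p(y)$.

We use the Cauchy--Lipschitz theorem in the following form~\cite[Chapter~1]{CL}. Two solutions of
an autonomous ODE with locally Lipschitz right-hand side that agree at one time agree on their
common interval of definition. If the right-hand side is globally Lipschitz on $\R^2$, then
solutions exist for all times, and their value at each time is continuous in the initial point.

\section{The stochastic model}\label{sec:model}

Let $B$ be a Brownian motion with respect to a filtration $(\cF_s)_{s\ge0}$ satisfying the usual
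conditions. Let $\sigma\ge0$, let $\xi$ be a positive, integrable, $\cF_0$-measurable random
variable, and put $x\coloneqq\E[\xi]>0$. The set $\cU_T$ of admissible controls consists of the
non-negative progressively measurable processes $u$ with
$\E\int_0^T\e^{-\rho s}u_s^2\dd s<+\infty$. Controls that agree $\PP\otimes\mathrm{Leb}$-a.e.\ are
identified. Under $u\in\cU_T$, the capacity of the firm solves
\[
\mathrm dX^u_s=(-\delta X^u_s+u_s)\dd s+\sigma X^u_s\dd B_s,\qquad X^u_0=\xi .
\]
By variation of constants, $X^u_s=Y_s\xi+\int_0^s(Y_s/Y_r)u_r\dd r>0$, where
$Y_s=\e^{\sigma B_s-(\delta+\sigma^2/2)s}$. For $r\le s$, the ratio $Y_s/Y_r$ is independent of
$\cF_r$ and has mean $\e^{-\delta(s-r)}$. Tonelli's theorem therefore gives
\begin{equation}\label{eq:mean}
\E[X^u_s]=\e^{-\delta s}x+\int_0^s\e^{-\delta(s-r)}\E[u_r]\dd r,\qquad s\in[0,T].
\end{equation}

Given a measurable function $q\colon[0,T]\to(0,+\infty)$, the expected net profit is
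\begin{equation}\label{eq:J}
J_q(u)\coloneqq\E\int_0^T\e^{-\rho s}X^u_s\,q_s^{-\beta}\dd s
-\frac12\,\E\int_0^T\e^{-\rho s}u_s^2\dd s\ \in(-\infty,+\infty].
\end{equation}

\begin{definition}\label{def:eq}
An \emph{equilibrium} is a pair $(\widehat u,\widehat q)$, with $\widehat u\in\cU_T$ and
$\widehat q\colon[0,T]\to(0,+\infty)$ measurable, such that
\begin{enumerate}
\item $\widehat u$ maximizes $J_{\widehat q}$ over $\cU_T$;
\item $\widehat q_s=\E[X^{\widehat u}_s]$ for every $s\in[0,T]$.
\end{enumerate}
It has \emph{finite value} if $J_{\widehat q}(\widehat u)<+\infty$.
\end{definition}

\section{The optimization problem}\label{sec:opt}

For a measurable $q\colon[0,T]\to(0,+\infty)$, the value at time $s$ of one unit of capacity is
\[
z^q_s\coloneqq\int_s^T\e^{-\kappa(r-s)}q_r^{-\beta}\dd r\ \in[0,+\infty].
\]
If $z^q_0<+\infty$, then $z^q$ is finite and continuous on $[0,T]$.

\begin{proposition}\label{prop:best}
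\leavevmode
\begin{enumerate}
\item If $z^q$ is bounded, then $J_q$ is finite on $\cU_T$ and is maximized by $z^q\in\cU_T$.
\item If $\widehat u$ maximizes $J_q$ over $\cU_T$ and $J_q(\widehat u)<+\infty$, then
$\widehat u=z^q$ a.e.
\end{enumerate}
\end{proposition}

\begin{proof}
Write $z=z^q$. Inserting~\eqref{eq:mean} in~\eqref{eq:J} and using Tonelli's theorem, we find
\begin{equation}\label{eq:J2}
J_q(u)=xz_0+\E\int_0^T\e^{-\rho s}\Bigl(z_su_s-\frac12u_s^2\Bigr)\dd s .
\end{equation}
If $z$ is bounded, this is finite and $J_q(z)-J_q(u)=\frac12\E\int_0^T\e^{-\rho s}(z_s-u_s)^2\dd s$,
which proves~(i). In~(ii), formula~\eqref{eq:J2} forces $z_0<+\infty$, so $z$ is continuous. For
any finite $t\le T$, we may then replace $\widehat u$ by $z$ on $[0,t]$ without leaving $\cU_T$.
This increases $J_q$ by $\frac12\E\int_0^t\e^{-\rho s}(z_s-\widehat u_s)^2\dd s$, which must
therefore vanish.
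\end{proof}

\section{Existence and uniqueness of equilibria}\label{sec:eq}

Proposition~\ref{prop:best} and~\eqref{eq:mean} lead to the integral equation of~\cite{CFFG},
\begin{equation}\label{eq:IE}
y_s=\e^{-\delta s}x+\int_0^s\e^{-\delta(s-r)}\int_r^T\e^{-\kappa(v-r)}y_v^{-\beta}\dd v\dd r,
\qquad s\in[0,T],
\end{equation}
in which the inner integral is $z^y_r$. A \emph{solution} is any measurable
$y\colon[0,T]\to(0,+\infty)$ satisfying~\eqref{eq:IE}; no growth condition is imposed.

We write~\eqref{eq:IE} as a planar system, and allow a general price so that we can cap it later.
Let $f$ be a non-negative, continuous, non-increasing function on an interval $I$. An
\emph{$f$-path} is a $C^1$ function $(y,u)\colon[0,T]\to I\times\R$ such that
\begin{gather}
y'=-\delta y+u,\qquad u'=\kappa u-f(y),\label{eq:ODE}\\
\lim_{s\uparrow T}\e^{-\kappa s}u_s=0.\label{eq:TC}
\end{gather}
The second equation in~\eqref{eq:ODE} reads $(\e^{-\kappa s}u_s)'=-\e^{-\kappa s}f(y_s)$. Hence,
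together with~\eqref{eq:TC}, it is equivalent to
\begin{equation}\label{eq:u}
u_s=\int_s^T\e^{-\kappa(r-s)}f(y_r)\dd r,\qquad s\in[0,T].
\end{equation}

\begin{lemma}\label{lem:equiv}
A function $y$ solves~\eqref{eq:IE} if and only if it is the first component of a $p$-path and
$y_0=x$. The second component is then $z^y$.
\end{lemma}

\begin{proof}
If $(y,u)$ is a $p$-path with $y_0=x$, then $u=z^y$ by~\eqref{eq:u}, and integrating
$y'=-\delta y+u$ gives~\eqref{eq:IE}. Conversely, let $y$ solve~\eqref{eq:IE}. Then
$y_s\ge\e^{-\delta s}x$, so $y^{-\beta}$ is locally bounded. Since $y$ is finite, $z^y_r<+\infty$
for some $r<T$, and hence $z^y_0<+\infty$. Thus $z^y$ is continuous, $y$ is $C^1$ with
$y'=-\delta y+z^y$, and~\eqref{eq:u} holds with $u=z^y$ and $f=p$.
\end{proof}

\subsection{The integral equation}

The following lemma is the only estimate that we need.

\begin{lemma}\label{lem:comp}
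Let $(y,u)$ and $(\widetilde y,\widetilde u)$ solve~\eqref{eq:ODE} on $[0,T]$, and set
$g\coloneqq y-\widetilde y$, $h\coloneqq u-\widetilde u$.
\begin{enumerate}
\item If $g_t\ge0$ and $h_t>0$, then $\e^{-\kappa s}h_s$ is non-decreasing for $s\ge t$.
\item If both pairs are $f$-paths, then $\e^{\delta s}|g_s|$ is non-increasing on $[0,T]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Subtracting the equations gives
\[
(\e^{\delta s}g_s)'=\e^{\delta s}h_s,\qquad
(\e^{-\kappa s}h_s)'=\e^{-\kappa s}\bigl(f(\widetilde y_s)-f(y_s)\bigr).
\]
(i) As long as $h$ stays positive after time $t$, the first identity keeps $g\ge0$. Since $f$ is
non-increasing, the second then makes $\e^{-\kappa s}h_s$ non-decreasing. So $h$ has no first zero
after $t$, and the conclusion holds for all $s\ge t$.

(ii) Suppose that $g_th_t>0$ for some $t<T$. After exchanging the two paths if necessary, (i)
applies and contradicts $\e^{-\kappa s}h_s\to0$. Hence $gh\le0$ on $[0,T)$, and
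$(\e^{2\delta s}g_s^2)'=2\e^{2\delta s}g_sh_s\le0$.
\end{proof}

Suppose that $T=+\infty$, $y_\infty\in I$ and $f(y_\infty)=p(y_\infty)$. Then the constant pair
$(y_\infty,\delta y_\infty)$ is an $f$-path. Comparing any other $f$-path $(y,u)$ with it, we get
\begin{equation}\label{eq:steady}
s\mapsto\e^{\delta s}|y_s-y_\infty|\quad\text{is non-increasing.}
\end{equation}
In particular $y$ cannot cross $y_\infty$, and it stays between $y_0$ and $y_\infty$.

\begin{theorem}\label{th:IE}
Let $\beta,\delta,\rho,x>0$ and $T\in(0,+\infty]$.
\begin{enumerate}
\item Equation~\eqref{eq:IE} has exactly one solution $y$. It is of class $C^\infty$, the function
$z^y$ is bounded, and
\begin{equation}\label{eq:bounds}
x\le\e^{\delta s}y_s\le
x+x^{-\beta}\int_0^s\e^{(\rho+2\delta)r}\int_r^T\e^{-(\rho+\delta-\delta\beta)v}\dd v\dd r,
\qquad s\in[0,T].
\end{equation}
\item Let $T=+\infty$. If $x=y_\infty$, then $y\equiv y_\infty$. Otherwise $y$ is strictly
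monotone, and it converges to $y_\infty$, with $|y_s-y_\infty|\le\e^{-\delta s}|x-y_\infty|$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:equiv}, we are looking for $p$-paths with $y_0=x$.

\medskip
\textit{Uniqueness.} For two such paths $g_0=0$, so $g\equiv0$ by Lemma~\ref{lem:comp}(ii).

\medskip
\textit{Existence.} Put $m\coloneqq\e^{-\delta T}x$ if $T<+\infty$, and
$m\coloneqq\min\{x,y_\infty\}$ if $T=+\infty$. The capped price $f(y)\coloneqq p(\max\{y,m\})$ is
positive, non-increasing, Lipschitz on $\R$, and bounded by $p(m)$. For $\zeta\in\R$, let
$(y^\zeta,u^\zeta)$ be the solution of~\eqref{eq:ODE} that starts at $(x,\zeta)$, and define
\[
\Phi(\zeta)\coloneqq\int_0^T\e^{-\kappa r}f(y^\zeta_r)\dd r .
\]
This function takes values in $[0,p(m)/\kappa]$, and it is continuous by dominated convergence. By
the intermediate value theorem, $\Phi(\zeta)=\zeta$ for some $\zeta$. For this $\zeta$, the pair
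$(y,u)\coloneqq(y^\zeta,u^\zeta)$ satisfies
\[
\e^{-\kappa s}u_s=\zeta-\int_0^s\e^{-\kappa r}f(y_r)\dd r\ \longrightarrow\ \zeta-\Phi(\zeta)=0
\qquad\text{as }s\uparrow T.
\]
So it is an $f$-path, and $0\le u\le p(m)/\kappa$ by~\eqref{eq:u}. If $T<+\infty$, then $u\ge0$
gives $y_s\ge\e^{-\delta s}x\ge m$. If $T=+\infty$, then $f(y_\infty)=p(y_\infty)$, so $y$ stays
between $x$ and $y_\infty$ by~\eqref{eq:steady}, and again $y\ge m$. In both cases $f(y)=p(y)$
along the path, which is therefore a $p$-path with $z^y=u$ bounded.

The path is smooth because $p$ is. The lower bound in~\eqref{eq:bounds} is immediate
from~\eqref{eq:IE}, and inserting it in the right-hand side of~\eqref{eq:IE} gives the upper bound.

\medskip
\textit{Convergence.} Let $T=+\infty$. The estimate in~(ii) and the case $x=y_\infty$ follow
from~\eqref{eq:steady}. If $y_t=y_\infty$ for some $t$, then $y=y_\infty$ on $[t,+\infty)$
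by~\eqref{eq:steady}, so $u_t=\delta y_\infty$. Thus $(y_t,u_t)$ is a rest point of~\eqref{eq:ODE},
and the Cauchy--Lipschitz theorem gives $x=y_\infty$. Hence, for $x\ne y_\infty$, the function
$y-y_\infty$ never vanishes, and by~\eqref{eq:steady} its absolute value is strictly decreasing.
\end{proof}

\subsection{The equilibrium}

\begin{theorem}\label{th:main}
Let $\beta,\delta,\rho>0$ and $T\in(0,+\infty]$, let $\xi$ be as in Section~\ref{sec:model}, and
let $y$ be the solution of~\eqref{eq:IE} with $x=\E[\xi]$.
\begin{enumerate}
\item The pair $(z^y,y)$ is an equilibrium, and it is the only one with finite value.
\item If $T<+\infty$ or $\beta<1+\rho/\delta$, then $(z^y,y)$ is the only equilibrium.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Since $z^y$ is bounded, it maximizes $J_y$ and has finite value, by
Proposition~\ref{prop:best}(i). By~\eqref{eq:mean} and~\eqref{eq:IE}, $y_s=\E[X^{z^y}_s]$ for all
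$s$. Conversely, let $(\widehat u,\widehat q)$ be an equilibrium with finite value. Then
$\widehat u=z^{\widehat q}$ by Proposition~\ref{prop:best}(ii). So $\widehat q$
solves~\eqref{eq:IE}, by~\eqref{eq:mean}, and $\widehat q=y$ by Theorem~\ref{th:IE}.

(ii) We show that every equilibrium $(\widehat u,\widehat q)$ has finite value. Since
$\widehat q_s=\E[X^{\widehat u}_s]$, the first term of~\eqref{eq:J} equals
$\int_0^T\e^{-\rho s}\widehat q_s^{\,1-\beta}\dd s$. If $\beta\ge1$, the bound
$\widehat q_s\ge\e^{-\delta s}x$ shows that the integrand is at most
$x^{1-\beta}\e^{-(\rho+\delta-\delta\beta)s}$, which is integrable on $[0,T]$ under either
assumption. If $\beta<1$, then $\widehat q^{\,1-\beta}\le1+\widehat q$, and~\eqref{eq:mean} and the
Cauchy--Schwarz inequality give
\[
\int_0^T\e^{-\rho s}\widehat q_s\dd s
\le\frac1\kappa\Bigl(x+\E\int_0^T\e^{-\rho s}\widehat u_s\dd s\Bigr)<+\infty.\qedhere
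\]
\end{proof}

\begin{remark}
The assumption in Theorem~\ref{th:main}(ii) is sharp. If $T=+\infty$ and $\beta\ge1+\rho/\delta$,
take $q_s=\e^{-\delta s}x$. Then $z^q_0=+\infty$, so $J_q\equiv+\infty$ by~\eqref{eq:J2}, and
$(0,q)$ satisfies Definition~\ref{def:eq}.
\end{remark}

\begin{remark}
Theorems~\ref{th:IE} and~\ref{th:main} contain Theorems~4.8, 4.9, 4.11 and~4.12 of~\cite{CFFG},
once two misprints there are corrected.

First, uniqueness is stated there for $\widehat q$ in a class $\cQ_T$. For $T<+\infty$ this class
is defined by $q^{-\beta}\in L^1(0,T)$, which holds for $y$. For $T=+\infty$ it requires that $z^q$
be bounded, which also holds for $y$, and, as printed, that $q^{-\beta}\in L^1(0,+\infty)$. The
last condition fails for every $q$ converging to $y_\infty$. It has to be read with the weight
$\e^{-\kappa s}$, and then it follows from the boundedness of $z^q$. In all cases $q\in\cQ_T$ makes
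$z^q$ bounded and $J_q$ finite, so our uniqueness class is at least as large.

Second, the explicit a priori bounds of~\cite{CFFG} are obtained by evaluating the integrals
in~\eqref{eq:bounds}. For $T<+\infty$ and $\beta=1+\rho/\delta$, the formula printed there should
have a plus sign after $x$.
\end{remark}

Lemma~\ref{lem:comp} also gives the convergence of the finite horizon equilibria
\cite[Corollary~4.13]{CFFG}, with a rate. For fixed $x$, let $(u^T,q^T)$ be the equilibrium with
finite value and horizon $T$. If $T<+\infty$, we extend it by stopping investment, so that
$u^T_s=0$ and $q^T_s=\e^{-\delta(s-T)}q^T_T$ for $s>T$.

\begin{corollary}\label{cor:limit}
Let $M\coloneqq p(\min\{x,y_\infty\})/\kappa$. For all $T<+\infty$ and $s\ge0$,
\[
0\le u^\infty_s-u^T_s\le M\e^{-\kappa(T-s)},\qquad
0\le q^\infty_s-q^T_s\le\frac{M}{\rho+2\delta}\,\e^{-\kappa(T-s)}.
\]
In particular, as $T\to+\infty$, both differences tend to zero locally uniformly and in
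$L^1\bigl([0,+\infty),\e^{-(\rho+2\delta)s}\dd s\bigr)$.
\end{corollary}

\begin{proof}
Let $g\coloneqq q^\infty-q^T$ and $h\coloneqq u^\infty-u^T$. On $[0,T]$ both $(q^\infty,u^\infty)$
and $(q^T,u^T)$ solve~\eqref{eq:ODE} with $f=p$. We have $g_0=0$ and, by~\eqref{eq:u},
$h_s=u^\infty_s\in(0,M]$ for $s\ge T$. Since $h_T>0$, the Cauchy--Lipschitz theorem excludes
$h_0=0$, and Lemma~\ref{lem:comp}(i), with the two pairs exchanged, excludes $h_0<0$. So $h_0>0$,
and the same lemma gives $0<\e^{-\kappa s}h_s\le\e^{-\kappa T}M$ on $[0,T]$. For $s>T$ this bound
follows from $0<h_s\le M$. The bound on $g$ follows from
$g_s=\int_0^s\e^{-\delta(s-r)}h_r\dd r$, and the last claim from $\kappa<\rho+2\delta$.
\end{proof}

\section{The deterministic model}\label{sec:det}

In the deterministic game of~\cite[Section~5]{CFFG}, $\sigma=0$ and the controls are the
deterministic elements of $\cU_T$. Initial capacities are distributed according to a probability
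measure $\nu_0$ on $(0,+\infty)$ with finite mean $x$. A firm starting at $w$ has capacity
$X^{w,u}_s=\e^{-\delta s}w+\int_0^s\e^{-\delta(s-r)}u_r\dd r$, and its profit $J_q(w,u)$ is given
by~\eqref{eq:J}. A pair $(\widehat u,\widehat q)$ is an equilibrium if $\widehat u$ maximizes
$J_{\widehat q}(w,\cdot)$ for $\nu_0$-a.e.\ $w$, and
$\widehat q_s=\int X^{w,\widehat u}_s\,\nu_0(\mathrm dw)$ for all $s\in[0,T]$. It has finite value
if $J_{\widehat q}(w,\widehat u)<+\infty$ for $\nu_0$-a.e.\ $w$.

\begin{theorem}
Both statements of Theorem~\ref{th:main} hold for the deterministic game, with $y$ the solution
of~\eqref{eq:IE} for $x=\int w\,\nu_0(\mathrm dw)$.
\end{theorem}

\begin{proof}
Formula~\eqref{eq:J2} holds for $J_q(w,u)$ with $w$ in place of $x$. So neither the optimality of a
control nor the finiteness of its profit depends on $w>0$. Moreover
$\int X^{w,u}_s\,\nu_0(\mathrm dw)=X^{x,u}_s$. The game is therefore that of
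Section~\ref{sec:model} with $\sigma=0$ and $\xi=x$, restricted to deterministic controls. The
proofs of Proposition~\ref{prop:best} and Theorem~\ref{th:main} apply unchanged, since the controls
they construct are deterministic whenever $\widehat u$ is.
\end{proof}

\end{document}
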